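# Spectral ellipsoid enumeration algorithm for certifying optimality in Gaussian max-cut problems

Claude

*Autonomous unpublished manuscript*

**Abstract** A max-cut problem can be relaxed by replacing $\{-1,1\}^n$ with its circumscribed ball, and a good cut is often found by fixing one variable at a time and solving the relaxation again. We ask how much backtracking turns this procedure into a proof of optimality. Our method splits the ball constraint along the eigenspaces of the objective, aggregates the pieces into an ellipsoid, and prunes with a threshold that grows linearly with the depth. In the real-number model, it is exact on every instance and uses polynomial space. For uniformly random eigenvectors, we bound its running time by an explicit function of the eigenvalues. For Gaussian weights (the Sherrington–Kirkpatrick model), at the accepted numerical value of the Parisi constant, it finds and certifies the optimum within $2^{n/8}$ operations with probability tending to one. The best earlier bounds that we know of in the literature are $2^{0.451n}$ for classical algorithms and $2^{0.226n}$ for quantum algorithms. In the same setting, every tree that branches on single variables and prunes by the semidefinite bound with triangle inequalities has at least $2^{0.164n}$ leaves. All bounds are asymptotic.

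**Keywords** Max-cut problem · Constraint aggregation · Semidefinite program relaxation · Pruned enumeration · Sherrington–Kirkpatrick model

## 1 Introduction

This paper is about the binary quadratic program

$$\mathrm{OPT}:=\min\{x^\top Qx \mid x\in\{-1,1\}^n\},\tag{1}$$

where $Q$ is a real symmetric matrix. If the off-diagonal entries of $Q$ are the edge weights of a graph, then (1) is the max-cut problem. The diagonal only adds a constant to the objective.

We call $Q$ a *Gaussian instance* if the entries $Q_{ij}$, $i\le j$, are independent centered normal variables, with variance $1/n$ for $i<j$ and $2/n$ for $i=j$. If only the edge weights are given, such a diagonal can be drawn at random. This is the Sherrington–Kirkpatrick model. It is known [3,21] that

$$\mathrm{OPT}/n\to-2P_*\quad\text{in probability},\tag{2}$$

where $P_*$ is the Parisi constant. Numerical evaluation of Parisi's formula gives $P_*=0.76316\ldots$ [7,19].

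Yamada and Takeda [23] proposed successive Lagrangian relaxation (SLR), in which each subproblem has a single aggregated quadratic constraint. For (1), they use the ball $x^\top x\le n$. Their heuristic, Multiple SLR, alternates between solving this relaxation and fixing a variable. On their random instances with weights of both signs, it ends 9–12% away from the optimum. They also suggest using their relaxation in branch and bound. It is natural to ask how large a search over such one-constraint subproblems must be in order to prove optimality, and whether the relaxed objective value is the right quantity to prune with.

Proving optimality is a different task from finding a good solution. Nearly optimal solutions of Gaussian instances can be found in polynomial time, as Montanari [14] showed under a conjecture on the Parisi measure; see also [11]. Such algorithms give no lower bound that is valid for the instance at hand. The semidefinite program (SDP) relaxation gives only $(-2+o(1))n$, the same as the ball [15]. Bandeira et al. [4] gave evidence that certifying any better constant takes nearly exponential time. We therefore require an algorithm to be correct on *every* input, and we study the exponent of its running time on typical inputs.

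Practical exact solvers use SDP bounds with triangle inequalities [18] or ellipsoidal bounds [6]. On the theoretical side, Kutzkov [13] obtained a base smaller than 2 in polynomial space for classes of random regular graphs. Hsieh et al. [12] used the extreme eigenspace of a Gaussian instance to certify bounds on the number of points whose value is close to the eigenvalue bound. The closest result to ours is due to Montanaro [16]. He proved that the branch-and-bound method of Hartwig et al. [10] solves 99% of Gaussian instances in $O(2^{0.451n})$ steps, and that a quantum version takes $O(2^{0.226n})$ steps.

We propose an exact method called spectral ellipsoid enumeration (SEE). Like Multiple SLR, it fixes variables successively and keeps one convex quadratic constraint. It differs in how the constraint is chosen and in when a node is discarded. We prove the following results.

- SEE is correct for every symmetric matrix (Theorem 1).
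- If the eigenvectors are uniformly random, its running time is bounded by an explicit function of the spectrum (Theorem 2).
- On Gaussian instances, with high probability it lists all $x\in\{-1,1\}^n$ with $x^\top Qx\le-1.5263\,n$ within $2^{n/8}$ operations. It solves (1) within the same time provided that $P_*\ge0.76315$. At the levels $-\beta n$ with $0<\beta<1$, its exponent is optimal among all listing algorithms (Theorem 3).
- With high probability, branching on single variables and pruning by the SDP bound with triangle inequalities needs at least $2^{(1-P_*^{2/3}-o(1))n}$ leaves, under any branching rule (Theorem 4). Numerically, $1-P_*^{2/3}=0.1648\ldots$.

Section 2 recalls the existing methods that we use or compare with. Sections 3 and 4 present SEE and the steps of its analysis. Section 5 treats Gaussian instances, and Sect. 6 concludes. The proofs are collected in the Appendix.

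We write $[n]=\{1,\dots,n\}$ and $A\cdot X=\operatorname{tr}(AX)$. The symbols $x_B$ and $A_{BB}$ denote a subvector and a principal submatrix. The norm $\|\cdot\|$ is the Euclidean or operator norm. "With high probability" means with probability tending to one as $n\to\infty$.

## 2 Existing methods

### 2.1 Ball relaxation and aggregation

Summing the inequalities $x_i^2\le1$ gives $x^\top x\le n$, which is called the RQT constraint in [23]. A *node* is a pair $(B,s)$ with $B\subseteq[n]$ and $s\in\{-1,1\}^B$, and it represents the assignment $x_B=s$. At a node, Multiple SLR minimizes the objective over the corresponding section of the ball, and then fixes a large free component to its sign.

We also borrow the *Schur complement rule* of [23]. It aggregates several convex constraints by giving each a weight inversely proportional to its squared radius. In [23], it is a heuristic for initializing the multipliers.

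### 2.2 Branch and bound with SDP relaxation

Let $\mathrm{SDP}(B,s)$ be the minimum of $Q\cdot X$ subject to

$$\begin{gathered}X\succeq O,\qquad X_{ii}=1\ \ (i\in[n]),\qquad X_{BB}=ss^\top,\\ z_iz_jX_{ij}+z_jz_kX_{jk}+z_iz_kX_{ik}\ge-1\quad(i<j<k,\ z\in\{-1,1\}^n).\end{gathered}\tag{3}$$

The last constraints are the triangle inequalities. This bound is at least as strong as the ball bound. It is also at least as strong as any SLR bound obtained from the box constraints and their pairwise products.

An *SDP proof tree* is a binary tree of nodes whose root has $B=\emptyset$ and whose leaves all satisfy $\mathrm{SDP}(B,s)\ge\mathrm{OPT}$. The two children of an internal node fix one more variable to $1$ and to $-1$. That variable may depend on $Q$ and on the node in any way.

### 2.3 Enumeration in an ellipsoid

Let $C\succ O$. The method of Fincke and Pohst [8] lists the integer points of the ellipsoid $x^\top C^{-1}x\le n$ by depth-first search. At a node, it evaluates

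$$\phi_B(s):=\min\{y^\top C^{-1}y\mid y\in\mathbb R^n,\ y_B=s\}=s^\top(C_{BB})^{-1}s\tag{4}$$

and discards the node if this value exceeds $n$. The first expression shows that

$$\phi_B(x_B)\le\phi_{B'}(x_{B'})\le x^\top C^{-1}x\qquad(B\subseteq B').\tag{5}$$

Linear pruning, due to Schnorr and Euchner [20], lowers the threshold from $n$ to about $|B|$. Gama et al. [9] analyzed it for lattices under heuristic assumptions, including that the target has a random direction. Linear pruning can lose solutions, so by itself it proves nothing about optimality. We will give a condition, checkable in polynomial time, under which a constant number of variable orders together lose no solution.

## 3 Proposed method

### 3.1 Assumptions

We count arithmetic operations and comparisons on real numbers, and we treat a symmetric eigendecomposition as a polynomial-time operation. Let $\theta_1\le\dots\le\theta_n$ be the eigenvalues of $Q$. The following assumption is used only to bound the running time.

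**Assumption 1** $Q=U\operatorname{diag}(\theta_1,\dots,\theta_n)U^\top$, where the $\theta_i$ are fixed and distinct and $U$ is a Haar-distributed orthogonal matrix.

A Gaussian instance satisfies Assumption 1 conditionally on its eigenvalues [2].

### 3.2 The whole algorithm

The algorithm has two integer parameters $K\ge5$ and $N\ge K^6$, which do not depend on $n$. Put $\delta=1/K$ and $T=\{\delta,2\delta,\dots,1-\delta\}$. We assume $n\ge KN$, since smaller instances can be solved by exhaustive search.

**Splitting the ball constraint.** Divide the ordered eigenvectors of $Q$ into $K$ consecutive groups whose sizes $n_1,\dots,n_K$ differ by at most one. Then $n/(2K)\le n_a\le2n/K$. Let $\Pi_a$ be the orthogonal projector onto the span of group $a$.

A *profile* is a vector $w\in\{\delta,2\delta,\dots,2K\}^K$. Its *cell* is

$$S(w):=\{y\in\mathbb R^n\mid y^\top y=n,\ \ n_a(w_a-\delta)\le\|\Pi_ay\|^2\le n_aw_a\ \ (a\in[K])\}.$$

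There are $(2K^2)^K$ profiles, and their cells cover the sphere $y^\top y=n$. Let $\ell(w)$ be the minimum of $y^\top Qy$ over $S(w)$, with $\ell(w)=+\infty$ for an empty cell. Computing $\ell(w)$ is a continuous knapsack problem in the variables $\|\Pi_ay\|^2$. Its value depends on $Q$ only through the eigenvalues.

**Aggregation.** We add the constraints $\|\Pi_ay\|^2\le n_aw_a$ with weights $1/w_a$. For groups of equal size, these are the weights of the Schur complement rule. The result is

$$y^\top C^{-1}y\le n\quad(y\in S(w)),\qquad\text{where }C:=\sum_{a=1}^Kw_a\Pi_a.\tag{6}$$

Note that $\delta I\preceq C\preceq2KI$.

**Block orders.** Divide $[n]$ into consecutive blocks $A_1,\dots,A_N$ whose sizes differ by at most one. A *block order* is an order of the variables obtained by permuting the blocks.

**The test.** For $J\subseteq[N]$, put $B(J)=\bigcup_{j\in J}A_j$. Let $R_J$ be the $n\times n$ matrix that equals $(C_{B(J)B(J)})^{-1}$ on $B(J)\times B(J)$ and is zero elsewhere. For $t\in T$, define

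$$\bar R_t:=\sum_{J\subseteq[N]}t^{|J|}(1-t)^{N-|J|}R_J,\qquad\tau_{t,a}:=\frac{\operatorname{tr}(\Pi_a\bar R_t)}{n_a}\ge0.$$

We say that $w$ *passes the test* if

$$\bar R_t\preceq\sum_{a=1}^K\tau_{t,a}\Pi_a+\delta I\qquad\text{for all }t\in T.\tag{7}$$

Since $K$ and $N$ are constants, (7) can be checked in polynomial time.

---

**Algorithm 1** Spectral ellipsoid enumeration (SEE)

Given a symmetric matrix $Q$, a level $v$, and parameters $K$ and $N$,

**Step 1:** Compute the projectors $\Pi_a$ and the values $\ell(w)$.

**Step 2:** Check (7) for all profiles. If it fails for some profile, examine all $2^n$ points, output those with $x^\top Qx\le v$, and stop.

**Step 3:** For each profile with $\ell(w)\le v$ and each block order, fix the variables in that order by depth-first search. Keep a node $(B,s)$ only if

$$\phi_B(s)\le|B|+6\delta n.\tag{8}$$

Output each complete assignment $x$ that is kept and satisfies $x^\top Qx\le v$.

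---

No level is needed to solve (1). In the *optimization version* of SEE, Step 3 takes the profiles in increasing order of $\ell(w)$ and records the best complete assignment. It stops when the next $\ell(w)$ exceeds the best value found so far. If the test fails, it solves (1) by exhaustive search.

### 3.3 Correctness and running time

**Theorem 1** *For every symmetric $Q$ and every $v$, the set of points output by Algorithm 1 is $\{x\in\{-1,1\}^n\mid x^\top Qx\le v\}$. The optimization version returns an optimal solution of (1), and it runs Step 3 only for profiles with $\ell(w)\le\mathrm{OPT}$. Both versions use polynomial space.*

For the running time, choose a shift $\mu>-\theta_1$ and a cutoff $\rho>0$. They appear only in the analysis. Define

$$\sigma_i:=\min\{\theta_i+\mu,\rho\},\qquad D:=\max\Big\{4\Big(\frac vn+\mu\Big),\ \frac1n\sum_{i=1}^n\sigma_i\Big\}.\tag{9}$$

**Theorem 2** *For every $\epsilon>0$ and $L\ge1$, there are parameters $K$ and $N$ with the following property. If Assumption 1 holds and $\sigma_n\le L\sigma_1$, then with high probability Algorithm 1 terminates within*

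$$e^{\epsilon n}\prod_{i=1}^n\Big(\frac D{\sigma_i}\Big)^{1/2}\tag{10}$$

*operations. The probability tends to one uniformly in the eigenvalues and in $v$, $\mu$ and $\rho$.*

Both theorems are proved in the Appendix, using the three lemmas of the next section.

## 4 Details of SEE

### 4.1 Existence of a safe order

**Lemma 1** *Suppose that $w$ passes the test. For every $x\in S(w)$, there is a block order such that $\phi_B(x_B)\le|B|+6\delta n$ for all initial segments $B$ of that order.*

The lemma is deterministic. The test implies that (8) holds on average over the unions of blocks of a given density. Concentration of measure on the subsets of $[N]$ then gives one order that works at all depths, after a few blocks are moved to the end. This second step is the blowing-up argument of information theory.

### 4.2 Success of the test

**Lemma 2** *There is an absolute constant $c_0\ge1$ such that, if $N\ge c_0K^{10}$ and Assumption 1 holds, then with high probability all profiles pass the test. The probability does not depend on the eigenvalues.*

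We prove this by showing that $\bar R_t$ is close in operator norm to $(C+\kappa I)^{-1}$ for some $\kappa\ge0$.

*Remark 1* For subsets drawn from a determinantal distribution, the expected padded inverse is exactly such a resolvent [17]. That identity suggested Lemma 2. Here we need an approximate version for a constant number of blocks fixed in advance, so that all orders can be tried.

### 4.3 Number of nodes

**Lemma 3** *Let Assumption 1 hold. Fix a profile and a set $B\subseteq[n]$. The expected number of $s\in\{-1,1\}^B$ that satisfy (8) is at most*

$$e^{3\delta n}\Big((n+1)\max_{0\le t\le1}\det\big((1-t)I+4tC\big)\Big)^{1/2}.$$

This is the volume estimate used in lattice enumeration [9]. Under Assumption 1 it is a rigorous first-moment bound. The determinant depends only on the profile, and the arithmetic–geometric mean inequality bounds it for all profiles with $\ell(w)\le v$ at once.

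## 5 Application to Gaussian max-cut problems

### 5.1 Running time of SEE

Let $\nu$ be the semicircle law, with density $\sqrt{4-\theta^2}/(2\pi)$ on $[-2,2]$. For $\beta>0$, $\mu\ge2$ and $\rho>0$, put $\sigma(\theta)=\min\{\theta+\mu,\rho\}$ and

$$c(\beta;\mu,\rho):=\frac12\ln\max\Big\{4(\mu-\beta),\int\sigma\,d\nu\Big\}-\frac12\int\ln\sigma\,d\nu.\tag{11}$$

Let $c(\beta)$ be the infimum of (11) over $\mu$ and $\rho$. It is nonincreasing in $\beta$.

**Theorem 3** *Let $Q$ be a Gaussian instance, and fix $\beta>0$ and $\epsilon>0$.*

(i) *For suitable $K$ and $N$, Algorithm 1 with $v=-\beta n$ terminates within $e^{(c(\beta)+\epsilon)n}$ operations with high probability.*

(ii) *For suitable $K$ and $N$, the optimization version terminates within $e^{(c(2P_*)+\epsilon)n}$ operations with high probability.*

(iii) *We have $c(1.5263)<(\ln2)/8$. In particular, if $P_*\ge0.76315$, then for suitable $K$ and $N$, SEE solves (1) within $2^{n/8}$ operations with high probability.*

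(iv) *If $\beta<1$, then $c(\beta)=\ln2-\beta^2/4$, and with high probability at least $e^{(c(\beta)-\epsilon)n}$ points of $\{-1,1\}^n$ satisfy $x^\top Qx\le-\beta n$. Thus the exponent in (i) is optimal in this range.*

The Appendix gives the proof.

*Remark 2* As in [16], the decimal value of $P_*$ is taken from numerical evaluations of Parisi's formula. The improvement on the classical exponent $0.451$ does not depend on them. The known inequality $P_*\ge2/\pi$ [1], with $\mu=2$ and $\rho=4$ in (11), already gives $c(2P_*)\le\frac12\ln(8-16/\pi)-\frac14<0.41\ln2$.

### 5.2 Comparison with branch and bound

The next theorem shows that neither better multipliers nor a better choice of branching variable brings the method of Sect. 2.2 down to the exponent $1/8$.

**Theorem 4** *Let $Q$ be a Gaussian instance and let $0<\alpha<1-P_*^{2/3}$. With high probability, every SDP proof tree has at least $2^{\alpha n-1}$ leaves.*

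The proof, given in the Appendix, has two parts. The first makes the SDP estimate of Montanari and Sen [15] uniform over all large sets of free variables. The second shows that, along a random path of the tree, the fixed variables contribute only $o(n)$ to the objective. Table 1 collects the exponents.

**Table 1** Base-2 exponents for Gaussian instances at $P_*=0.76316\ldots$

| Method | Exponent | Source |
|---|---|---|
| Branch and bound of [10] | at most 0.451 | [16] |
| Its quantum version | at most 0.226 | [16] |
| Any SDP proof tree | at least 0.164 | Theorem 4 |
| SEE | at most 0.125 | Theorem 3 |

## 6 Conclusions

We have shown that successive fixing with one aggregated constraint can certify optimality for max-cut problems at a small exponential cost. On Gaussian instances, at the accepted value of $P_*$, SEE is exponentially faster than every SDP proof tree, although it evaluates only one quadratic form per node. The gain is possible because SEE may discard a node that contains an optimal solution, as long as another order is guaranteed to keep that solution.

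Our analysis gives an enormous constant factor $(2K^2)^KN!$, so we make no claim about practical performance. It also relies on orthogonal invariance, and so it does not cover the discrete weights tested in [23]. Extending Theorem 3 to those weights is open. Since Lemma 3 is only a first-moment bound, the true exponent of SEE at the optimum may be smaller than $c(2P_*)$.

## A Proofs of Theorems

We use the following standard facts [2,5,22].

**(F1)** Suppose that a function $g$ of $N$ independent variables changes by at most $b$ when one variable changes. Then $\operatorname{Var}g\le Nb^2$. Each of the events $g\ge\mathbb Eg+r$ and $g\le\mathbb Eg-r$ has probability at most $\exp(-2r^2/(Nb^2))$.

**(F2)** Let $V$ be a symmetric $m\times m$ matrix and let $z$ be uniform on the unit sphere. Then $\Pr(|z^\top Vz-\operatorname{tr}V/m|\ge r)\le2\exp(-c_1mr^2/\|V\|^2)$ for an absolute constant $c_1>0$.

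**(F3)** The unit sphere of $\mathbb R^p$ has a subset $\mathcal N$ of at most $9^p$ points such that $\|V\|\le2\max_{u\in\mathcal N}|u^\top Vu|$ for every symmetric $V$.

**(F4)** A $b$-Lipschitz function of a standard normal vector exceeds its median by more than $r$ with probability at most $\exp(-r^2/(2b^2))$.

**(F5)** For Gaussian instances, in probability, $\theta_1\to-2$, $\theta_n\to2$, and the empirical eigenvalue distribution converges weakly to $\nu$.

### Proof of Lemma 1

Let $\xi_1,\dots,\xi_N$ be independent and uniform on $[0,1]$, and put $J_t=\{j\mid\xi_j\le t\}$ for $t\in T$. These sets are nested, and $\mathbb ER_{J_t}=\bar R_t$.

Since $\operatorname{tr}(CR_J)=|B(J)|$, we have $\operatorname{tr}(C\bar R_t)=tn$. By (7) and $x\in S(w)$,

$$\mathbb E\,x^\top R_{J_t}x\le\sum_a\tau_{t,a}n_aw_a+\delta n=\operatorname{tr}(C\bar R_t)+\delta n=(t+\delta)n.$$

Call $J$ *$t$-good* if $x^\top R_Jx\le(t+2\delta)n$. By Markov's inequality, $J_t$ is $t$-good with probability at least $\delta/(t+2\delta)\ge\delta/2$.

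Let $d_t$ be the Hamming distance from $J_t$ to the family of $t$-good sets, and put $r=\delta^2N/2$. Since $N\ge K^6$ and $K\ge5$,

$$e^{-2r^2/N}=e^{-\delta^4N/2}\le e^{-K^2/2}<\delta/2.$$

If $\mathbb Ed_t\ge r$, then (F1) would give $\Pr(d_t=0)<\delta/2$, a contradiction. Hence $\mathbb Ed_t<r$, and (F1) gives $\Pr(d_t\ge\delta^2N)<\delta/2$. It also gives $\Pr(|J_t|\le(t-\delta)N)\le e^{-2\delta^2N}<\delta/2$.

Because $|T|\delta<1$, there is an outcome in which $d_t<\delta^2N$ and $|J_t|>(t-\delta)N$ for all $t\in T$. Fix this outcome. Let $J_t'$ be a $t$-good set nearest to $J_t$, and put

$$Z=\bigcup_{t\in T}(J_t\setminus J_t').$$

Then $|Z|\le\delta N$. The sets $J_t\setminus Z$ are nested, so some block order has all the sets $B(J_t\setminus Z)$ as initial segments. We show that this order works.

Since $J_t\setminus Z\subseteq J'_t$, it follows from (4) and (5) that $J_t\setminus Z$ is $t$-good. Each block has more than $n/N-1$ elements, and $N\le\delta n$. Therefore

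$$|B(J_t\setminus Z)|\ge(t-2\delta)n-N\ge(t-3\delta)n.$$

Let $B$ be the initial segment of size $k$. If $k\le(1-4\delta)n$, choose $t\in T$ with $k/n+3\delta\le t<k/n+4\delta$. Then $B\subseteq B(J_t\setminus Z)$, and (5) gives $\phi_B(x_B)\le(t+2\delta)n\le k+6\delta n$. If $k>(1-4\delta)n$, then (5) and (6) give $\phi_B(x_B)\le n<k+4\delta n$. □

### Proof of Theorem 1

The claims are clear if exhaustive search is used, so suppose that all profiles pass the test. Every output point satisfies $x^\top Qx\le v$. Conversely, a binary point with $x^\top Qx\le v$ lies in some cell $S(w)$, and then $\ell(w)\le v$. By Lemma 1, one of the searches for $w$ keeps every node on the path to $x$.

In the optimization version, the best value found is never below $\mathrm{OPT}$. Hence all profiles with $\ell(w)\le\mathrm{OPT}$ are processed. By the preceding argument, one of them yields an optimal point, so no profile with $\ell(w)>\mathrm{OPT}$ is processed.

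The searches are depth-first, and only a constant number of matrices is stored. Thus the space is polynomial. □

### Proof of Lemma 2

The number of profiles is constant, so it suffices to treat one. Under Assumption 1, the law of $C$ is invariant under orthogonal conjugation and does not depend on the $\theta_i$. Below, $c_2,c_3,c_4$ are absolute constants.

For $J\subseteq[N]$, define

$$V_J=C-CR_JC,\qquad h(J)=\frac{\operatorname{tr}V_J}n,\qquad f(J)=1-\frac{|B(J)|}n.$$

We have $V_J=C^{1/2}(I-P_J)C^{1/2}$, where $P_J=C^{1/2}R_JC^{1/2}$ is the orthogonal projector onto $C^{1/2}\mathbb R^{B(J)}$. Hence $O\preceq V_J\preceq2KI$. Adding $j$ to $J$ increases $P_J$ by a projector of rank $|A_j|\le2n/N$. It therefore changes $h$ by at most $4K/N$, and it changes $f$ by at most $2/N$.

Let $E_j$ be the matrix formed by the columns of $I$ indexed by $A_j$. For $j\notin J$, put $\Sigma_j(J)=E_j^\top V_JE_j$.

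*Step 1: the matrices $\Sigma_j(J)$ are nearly scalar.* We claim that, with high probability,

$$\|f(J)\Sigma_j(J)-h(J)I\|\le c_3K/\sqrt N\qquad\text{for all }J\text{ and all }j\notin J.\tag{12}$$

Fix $J$ and $j$. Let $F=[n]\setminus B(J)$, $m=|F|$ and $p=|A_j|$. The matrix $V_J$ vanishes outside $F\times F$, and $V=(V_J)_{FF}$ is the Schur complement of $C_{B(J)B(J)}$ in $C$.

Conjugating $C$ by an orthogonal matrix that acts only on the coordinates in $F$ conjugates $V$ in the same way. Thus the law of $V$ is orthogonally invariant, and we may apply (F2) to $u^\top Vu$ for any fixed unit vector $u$. For a sufficiently large $c_2$,

$$\Pr\big(|u^\top Vu-\operatorname{tr}V/m|\ge c_2K\sqrt{p/m}\big)\le2e^{-4p}.$$

By (F3), the inequality $\|\Sigma_j(J)-(\operatorname{tr}V/m)I\|\le2c_2K\sqrt{p/m}$ fails with probability at most $2(9e^{-4})^p$. This tends to zero because $p\ge n/(2N)$.

Multiplying the inequality by $f(J)=m/n$, and using $\sqrt{pm}/n\le\sqrt{2/N}$, gives (12) for this pair. There are at most $N2^N$ pairs, so the claim follows.

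From now on, $C$ is a fixed matrix that satisfies (12). Fix $t\in T$. Expectations refer to a random set $J$ that contains each index independently with probability $t$.

*Step 2: an identity for $\bar R_t$.* For $j\notin J$, the formula for the inverse of a block matrix gives

$$\Sigma_j(J)E_j^\top R_{J\cup\{j\}}=E_j^\top(I-CR_J).$$

Moreover, $E_j^\top(I-CR_J)=O$ if $j\in J$, and $E_j^\top R_J=O$ if $j\notin J$. Write $J^j=J\setminus\{j\}$, which is independent of the event $j\in J$. Then

$$\begin{aligned}E_j^\top(I-C\bar R_t)&=(1-t)\,\mathbb E\big[\Sigma_j(J^j)E_j^\top R_{J^j\cup\{j\}}\big]\\&=\frac{1-t}t\,\mathbb E\big[\Sigma_j(J^j)E_j^\top R_J\big].\end{aligned}$$

Let $\Sigma(J)$ be the block diagonal matrix with blocks $\Sigma_j(J^j)$, $j\in[N]$. Put $\bar h=\mathbb Eh(J)$ and $\kappa=\bar h/t\ge0$. Stacking the above equations over $j$ yields

$$I-(C+\kappa I)\bar R_t=\frac1t\,\mathbb E\big[\big((1-t)\Sigma(J)-\bar hI\big)R_J\big].\tag{13}$$

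*Step 3: the error term.* By (12), for every $j$,

$$\begin{aligned}\|(1-t)\Sigma_j(J^j)-\bar hI\|&\le2K|1-t-f(J^j)|+|h(J^j)-\bar h|+\frac{c_3K}{\sqrt N}\\&\le2K|1-t-f(J)|+|h(J)-\bar h|+\frac{8K}N+\frac{c_3K}{\sqrt N}.\end{aligned}$$

The last expression does not depend on $j$, so it also bounds $\|(1-t)\Sigma(J)-\bar hI\|$. Since $\mathbb Ef(J)=1-t$, the variance bound in (F1) shows that its expectation is at most $c_4K/\sqrt N$.

Each of $1/t$, $\|R_J\|$ and $\|(C+\kappa I)^{-1}\|$ is at most $K$. Therefore (13) gives

$$\|\bar R_t-(C+\kappa I)^{-1}\|\le c_4K^4/\sqrt N\le\delta/2$$

whenever $N\ge4c_4^2K^{10}$. Since $(C+\kappa I)^{-1}=\sum_a(w_a+\kappa)^{-1}\Pi_a$, it follows that $|\tau_{t,a}-(w_a+\kappa)^{-1}|\le\delta/2$ for every $a$. These two estimates imply (7). □

### Proof of Lemma 3

Let $k=|B|$. The case $k=0$ is trivial, so let $k\ge1$. Consider the ellipsoid

$$\mathcal E=\{y\in\mathbb R^B\mid y^\top(C_{BB})^{-1}y\le k+6\delta n\}.$$

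The law of $C_{BB}$ is orthogonally invariant. Hence, for each binary $s$, the probability that $s\in\mathcal E$ is the expected fraction of the sphere of radius $\sqrt k$ that lies in $\mathcal E$.

The ellipsoid contains the segment from the origin to each of its points. This fraction is therefore at most the volume of $\mathcal E$ divided by the volume of the ball of radius $\sqrt k$. That ratio is

$$(1+6\delta n/k)^{k/2}\det(C_{BB})^{1/2}\le e^{3\delta n}\det(C_{BB})^{1/2}.$$

Sum over the $2^k$ points and apply Jensen's inequality. The expected count is at most $e^{3\delta n}\Delta_k^{1/2}$, where $\Delta_k=\mathbb E\det(4C_{BB})$. By invariance, $\Delta_k$ depends on $B$ only through $k$. Put $\Delta_0=1$.

For $0\le t\le1$, the number $\det((1-t)I+4tC)$ is not random. Expanding it in principal minors and taking expectations gives

$$\det\big((1-t)I+4tC\big)=\sum_{l=0}^n\binom nl t^l(1-t)^{n-l}\Delta_l.$$

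The integral of the right side over $t\in[0,1]$ is $\sum_l\Delta_l/(n+1)$. All the $\Delta_l$ are nonnegative, so $\Delta_k\le(n+1)\max_t\det((1-t)I+4tC)$. □

### Proof of Theorem 2

Choose $K\ge5$ with $(5+\ln L)\delta\le\epsilon/2$, and take $N\ge c_0K^{10}$. By Lemma 2, with high probability no exhaustive search occurs in Step 2.

The set of profiles with $\ell(w)\le v$ is not random. Take such a profile and a point $y\in S(w)$ with $y^\top Qy\le v$. Let $\hat\sigma_a$ be the smallest $\sigma_i$ in group $a$. By (9), we have $\sum_an_a\hat\sigma_a\le nD$ and

$$\begin{aligned}\sum_an_a\hat\sigma_aw_a&\le\sum_a\hat\sigma_a\big(\|\Pi_ay\|^2+\delta n_a\big)\\&\le y^\top(Q+\mu I)y+\delta nD\ \le\ \Big(\frac14+\delta\Big)nD.\end{aligned}$$

Hence, for every $t\in[0,1]$,

$$\frac1n\sum_an_a\hat\sigma_a(1-t+4tw_a)\le(1+4\delta)D.$$

The arithmetic–geometric mean inequality now gives

$$\det\big((1-t)I+4tC\big)=\prod_a(1-t+4tw_a)^{n_a}\le e^{4\delta n}\prod_a\Big(\frac D{\hat\sigma_a}\Big)^{n_a}.$$

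The sequence $\sigma_i$ is nondecreasing, and $n_a\le2\delta n$. Summing over the consecutive groups, we obtain

$$\sum_i\ln\sigma_i-\sum_an_a\ln\hat\sigma_a\le2\delta n\ln(\sigma_n/\sigma_1)\le2\delta n\ln L.$$

Put $M=\prod_i(D/\sigma_i)^{1/2}$. Then $M\ge1$, because $D$ is at least the mean of the $\sigma_i$. By Lemma 3, the expected number of nodes kept at any one depth of any one search is at most

$$\sqrt{n+1}\;e^{(5+\ln L)\delta n}M\le\sqrt{n+1}\;e^{\epsilon n/2}M.$$

There are at most $(2K^2)^KN!$ searches, each with $n+1$ depths. Every visited node other than a root is one of the two children of a kept node, and each visit takes polynomial time. Apart from the exhaustive search, the expected number of operations is thus at most $\operatorname{poly}(n)\,e^{\epsilon n/2}M$, where the polynomial depends only on $K$ and $N$. Markov's inequality completes the proof. □

### Proof of Theorem 3

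(i) By dominated convergence, (11) is continuous in $\mu$ at $\mu=2$. We may therefore choose $\mu>2$ and $\rho>0$ with $c(\beta;\mu,\rho)\le c(\beta)+\epsilon/3$.

By (F5), with high probability $\theta_1+\mu\ge(\mu-2)/2$. In that case $\sigma_n\le L\sigma_1$ for $L=\max\{1,2\rho/(\mu-2)\}$. The functions $\sigma$ and $\ln\sigma$ are bounded and continuous on the half-line $\theta+\mu\ge(\mu-2)/2$. Hence (F5) also gives

$$\frac1n\ln\prod_i(D/\sigma_i)^{1/2}\to c(\beta;\mu,\rho)\quad\text{in probability}.$$

Now condition on the eigenvalues and apply Theorem 2 with $\epsilon/3$.

(ii) For fixed $\mu$ and $\rho$, (11) is continuous in $\beta$. Hence there is $\beta'\in(0,2P_*)$ with $c(\beta')\le c(2P_*)+\epsilon/2$. By (2), $\mathrm{OPT}\le-\beta'n$ with high probability. By Theorem 1, the optimization version then performs only searches that Algorithm 1 performs for $v=-\beta'n$. Apply (i) with $\beta'$ and $\epsilon/2$.

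(iii) We use the identity

$$\int\ln(\theta+b+1/b)\,d\nu(\theta)=\frac{b^2}2-\ln b\qquad(0<b\le1).\tag{14}$$

To verify it for $b<1$, put $\theta=2\cos\omega$. Then $\theta+b+1/b=|1+be^{i\omega}|^2/b$ and $d\nu=(1-\cos2\omega)\,d\omega/\pi$ on $[0,\pi]$. In the Fourier series of $\ln|1+be^{i\omega}|^2$, only the term $-b^2\cos2\omega$ contributes to the integral. The case $b=1$ follows by taking the limit.

Take $\beta=1.5263$, $\mu=2$ and $\rho=2.88$. With $\omega_0=\arccos0.44$,

$$p:=\nu([0.88,2])=\frac{\omega_0-\sin\omega_0\cos\omega_0}\pi=0.229208\ldots,$$

$$q:=\int_{0.88}^2(\theta-0.88)\,d\nu=\frac{(4-0.88^2)^{3/2}}{6\pi}-0.88\,p=0.10563\ldots.$$

Thus $\int\sigma\,d\nu=2-q<1.8948=4(\mu-\beta)$. By (14) with $b=1$ and Jensen's inequality,

$$\int\ln\sigma\,d\nu=\frac12-\int_{0.88}^2\ln\frac{\theta+2}{2.88}\,d\nu\ge\frac12-p\ln\Big(1+\frac q{2.88\,p}\Big)>\frac12-0.03404.$$

Since $\ln1.8948<0.63912$,

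$$c(1.5263)<\tfrac12(0.63912-0.5+0.03404)=0.08658<0.08664<\frac{\ln2}8.$$

The second assertion follows from (ii) and the monotonicity of $c$.

(iv) Take $\mu=\beta+1/\beta$ and $\rho=\mu+2$. Then $\int\sigma\,d\nu=\mu\le4/\beta=4(\mu-\beta)$, and (14) gives $c(\beta)\le\ln2-\beta^2/4$.

For the lower bound, let $\mathcal Z(b)=\sum_x\exp(-b\,x^\top Qx/2)$, where $x$ ranges over $\{-1,1\}^n$. Aizenman et al. [1] proved that $n^{-1}\ln\mathcal Z(b)\to\ln2+b^2/4$ in probability for $0<b<1$.

Choose $\eta>0$ with $\beta+2\eta<1$, and put $b=\beta+\eta$. The points with $-x^\top Qx\ge(b+\eta)n$ contribute at most $\mathcal Z(b+\eta)e^{-\eta(b+\eta)n/2}$ to $\mathcal Z(b)$. The points with $-x^\top Qx\le(b-\eta)n$ contribute at most $\mathcal Z(b-\eta)e^{\eta(b-\eta)n/2}$. Both bounds have exponential rate $\ln2+(b^2-\eta^2)/4$.

Hence, with high probability, the remaining points contribute at least $\mathcal Z(b)/2$. Each of them satisfies $x^\top Qx\le-\beta n$ and contributes at most $e^{b(b+\eta)n/2}$. Their number is therefore at least

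$$\exp\big(n(\ln2-b^2/4-b\eta/2-o(1))\big).$$

As $\eta\to0$, the rate tends to $\ln2-\beta^2/4$. Algorithm 1 outputs all these points, so (i) also gives $c(\beta)\ge\ln2-\beta^2/4$. □

### Proof of Theorem 4

Since $P_*\ge2/\pi$ [1], we have $\alpha<1/2$. Since $(1-\alpha)^{3/2}>P_*$, we can fix $\epsilon\in(0,1)$ with

$$(2-2\epsilon)(1-\alpha)^{3/2}>2P_*+3\epsilon.\tag{15}$$

With high probability,

$$\|Q\|\le3,\qquad\sum_i|Q_{ii}|\le\epsilon n,\qquad\mathrm{OPT}\ge-(2P_*+\epsilon)n.\tag{16}$$

*Step 1: the free variables.* We claim that the following holds with high probability. For every $F\subseteq[n]$ of size $m\ge n/2$, there is a matrix $Y\succeq O$ indexed by $F$ such that

$$Y_{ii}=1,\qquad|Y_{ij}|\le\tfrac13\ \ (i\ne j),\qquad Q_{FF}\cdot Y\le-(2-2\epsilon)\frac{m^{3/2}}{\sqrt n}.\tag{17}$$

Fix a bounded Lipschitz function $g\ge0$ that vanishes on $[-2+\epsilon,\infty)$ and satisfies $\int g\,d\nu=1$. For a fixed $F$, the matrix $G=\sqrt{n/m}\,Q_{FF}$ is a Gaussian instance of order $m$. Let $H=g(G)$. Let $d(G)$ be the Frobenius distance from $H$ to the set of matrices with unit diagonal and off-diagonal entries in $[-1/6,1/6]$.

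By (F5), $\operatorname{tr}H/m\to1$ in probability. The law of $H$ is orthogonally invariant, so we may apply (F2) to the coordinate vectors $e_i$ and to the vectors $(e_i\pm e_j)/\sqrt2$. This shows that the largest absolute entry of $H-I$ tends to zero in probability. Hence the median of $d(G)$ is $o(\sqrt m)$.

If symmetric matrices $G$ and $G'$ have orthonormal eigenpairs $(\lambda_i,u_i)$ and $(\lambda_j',u_j')$, then

$$\|g(G)-g(G')\|_{\mathrm F}^2=\sum_{i,j}\big(g(\lambda_i)-g(\lambda'_j)\big)^2(u_i^\top u'_j)^2\le\operatorname{Lip}(g)^2\,\|G-G'\|_{\mathrm F}^2.$$

Thus $d(G)$ is an $O(m^{-1/2})$-Lipschitz function of independent standard normal variables. By (F4), for each fixed $\eta\in(0,1/6]$,

$$\Pr\big(d(G)^2>\eta^3m\big)\le e^{-\Omega(m^2)}.$$

There are at most $2^n$ sets $F$, so with high probability $d(G)^2\le\eta^3m$ for all of them. Assume this and (16).

Call an index $i$ *bad* if $|H_{ii}-1|>\eta$, or if $|H_{ij}|>1/6+\eta$ for some $j\ne i$. Each bad row contributes at least $\eta^2$ to $d(G)^2$, so at most $\eta m$ indices are bad. Let $P$ be the coordinate projector onto the other indices, and put

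$$Y=\frac{PHP}{1+\eta}+\Gamma,$$

where the diagonal matrix $\Gamma$ makes all $Y_{ii}$ equal to $1$. Then $\Gamma\succeq O$, $\operatorname{tr}\Gamma\le3\eta m$, $Y\succeq O$, and $|Y_{ij}|\le1/3$ for $i\ne j$.

Write $H-PHP=(I-P)H+PH(I-P)$. Each of the two terms has rank at most $\eta m$ and norm at most $\|g\|_\infty$. It follows that the nuclear norm of $Y-H$ is at most $3\eta(\|g\|_\infty+1)m$. By the choice of $g$,

$$G\cdot H\le-(2-\epsilon)\operatorname{tr}H\le-(2-\epsilon)(1-\eta)^2m.$$

Finally, $\|G\|\le\sqrt2\,\|Q\|\le5$. Therefore $G\cdot Y\le-(2-2\epsilon)m$ if $\eta$ is small enough in terms of $\epsilon$ and $g$. This proves (17).

*Step 2: the fixed variables.* Fix a matrix $Q$ that satisfies (16) and the claim of Step 1, and fix any SDP proof tree for it. Starting from the root, move repeatedly to a uniformly random child. Stop at a leaf or at depth $k=\lceil\alpha n\rceil$, whichever comes first.

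Let $(B,s)$ be the final node, and let $i_1,i_2,\dots$ be the variables in the order in which they were fixed. Then

$$s^\top Q_{BB}s=\operatorname{tr}Q_{BB}+W,\qquad W=2\sum_ls_{i_l}z_l,\qquad z_l=\sum_{r<l}Q_{i_li_r}s_{i_r}.$$

Whether step $l$ is taken, and the value of $z_l$, are both determined before the sign $s_{i_l}$ is drawn. Hence $\mathbb EW^2=4\,\mathbb E\|z\|^2$.

The vector $z$ is obtained by multiplying $s$ by the strictly lower triangular part of $Q_{BB}$, taken in the order $i_1,i_2,\dots$. By halving the index range repeatedly, we write this triangular part as a sum of at most $\lceil\log_2n\rceil$ matrices. Each of them consists of submatrices of $Q$ on disjoint rows and disjoint columns, and so has norm at most $\|Q\|\le3$. Therefore

$$\mathbb EW^2\le36\,n\lceil\log_2n\rceil^2.$$

For large $n$, it follows that $W\le\epsilon n$ with probability at least $1/2$.

Suppose that $W\le\epsilon n$. Take $Y$ from (17) for $F=[n]\setminus B$, and let $X$ be the block diagonal matrix with blocks $ss^\top$ and $Y$. We check the triangle inequalities in (3):

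- A triple inside $B$ satisfies them because $s$ is binary.
- A triple inside $F$ satisfies them because $|Y_{ij}|\le1/3$.
- Any other triple has at most one nonzero term, of absolute value at most $1$.

The other constraints in (3) are clear. By (15)–(17), for large $n$,

$$\mathrm{SDP}(B,s)\le2\epsilon n-(2-2\epsilon)(1-k/n)^{3/2}n<\mathrm{OPT}.$$

So $(B,s)$ is not a leaf, and the walk has reached depth $k$.

The walk reaches each node of depth $k$ with probability $2^{-k}$, and it reaches depth $k$ with probability at least $1/2$. The tree therefore has at least $2^{k-1}\ge2^{\alpha n-1}$ nodes of that depth, and at least as many leaves. □
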